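# What the Graph Is Worth: Sharp Bounds on the Value of Unlabeled Data for Smooth Soft Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label spreading estimates soft labels by diffusing a few noisy annotations through a graph of unlabeled points. It is usually justified by smoothness of the soft labels, but smoothness justifies nearest neighbor regression equally well. We determine how much the unlabeled points can contribute. Consider Lipschitz soft labels, $m$ annotations, and a dataset of $n$ points with doubling dimension $d$. Over all metric feature spaces, the largest factor by which unlabeled data reduce the worst-case mean squared error is, up to universal constants,
$$\min\{m,\ d^2,\ \log^2(2+n/m)\}.$$
In Euclidean feature spaces, the largest gain of any spreading scheme has order $\min\{m,\ d,\ \log(n/m)/\log\log(n/m)\}$ for large $n/m$. The upper bounds hold on every individual dataset, without density or manifold assumptions. Probabilistic label spreading attains both bounds against every supervised algorithm. Measured in annotations, the largest saving is a factor $d^{\Theta(d)}$.

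## I. Introduction

Annotating an image is expensive, while embedding it in a feature space is cheap. Graph-based methods exploit this difference by letting many unlabeled points carry the information of a few annotated ones. Klees et al. [1] recently adapted label spreading [2] to soft labels. Their method, probabilistic label spreading (PLS), is consistent for Lipschitz soft labels in fixed dimension, even when the ratio of annotations to data points vanishes.

This guarantee does not show that the graph is needed. Nearest neighbor regression is consistent under the same assumptions and ignores the unlabeled points. The experiments in [1] also leave the matter open: at a 10% budget, the tuned versions of the two methods differ in RMSE by less than 7% on all six image datasets. We therefore ask: *if soft labels are only known to be smooth, how much can any algorithm gain from the unlabeled data?*

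One might expect no gain, since a Lipschitz condition does not link the labels to the feature distribution. One might also expect an unlimited gain on sufficiently irregular data. We show that the gain is governed by the intrinsic dimension and by the number of data points per annotation. Our contributions are as follows.

- We determine the largest gain of any estimator in general metric spaces, up to universal constants and jointly in $m$, $n$ and $d$.
- We do the same in Euclidean spaces for all spreading schemes, whatever their graph or kernel.
- We show that PLS attains both gains. On the extremal datasets its error tends to zero, while every supervised algorithm has constant error.
- We determine, up to a constant in the exponent, how many annotations replace the unlabeled data. We also show that under the uniform error criterion of [1], unlabeled data are worth only a constant factor.

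## II. Related Work

**Value of Unlabeled Data.** Ben-David, Lu and Pál [3] proposed comparing one supervised learner with learners that know the marginal distribution, separately for each marginal. We adopt this comparison. Gaps are known for specially chosen classes of binary classifiers [4], [5]. See [6] for a discussion of the possible definitions and [7] for recent work on general hypothesis classes. To our knowledge, the size of the gap was not known for Lipschitz regression.

**Semi-Supervised Regression.** Lafferty and Wasserman [8] found that graph regularization does not improve rates under standard smoothness and manifold assumptions. The gains in [9]–[11] arise when smoothness is defined through the clusters, manifold or density of the marginal. Our hard datasets use the idea of interleaved clusters from [9], [10], but our soft labels are Lipschitz in a fixed, known metric.

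**Design-Dependent Rates.** Nearest neighbor methods adapt to locally doubling marginals [12], and their neighborhood size can be chosen from a bias–variance bound [13]. The local radius in Step 7 below is a version of the spread function of [14]. We impose no regularity on the marginal and determine the dependence on the dimension.

**Techniques.** We use the local entropy method of Le Cam and Birgé [15], in a form for convex classes as in [16], and the random partitions of [17]. Concentration on expanders goes back to [18]. Lemma 2 modifies random Fourier features [19]. Its closest predecessor is the construction of random zero sets by Chang, Naor and Ren [20], which gives separation of order $d^{-1/2}$ in doubling dimension $d$, and $(\log N)^{-1/2}$ on $N$ points. We gain a factor $\sqrt{\log\log N}$ by averaging over scales, an idea from [21], [22].

## III. Method

**Task Description.** The feature space is a separable metric space $(\mathcal X,\rho)$. A dataset is a finite set $\mathcal S\subset\mathcal X$, with uniform measure $\mu$ and norm $\|f\|^2=\int f^2\,d\mu$. We write $B(x,s)$ for closed balls in $\mathcal S$. The dataset has *doubling dimension at most* $d\ge1$ if every ball is covered by $2^d$ balls of half the radius. For subsets of $\mathbb R^D$ one can take $d=D\log_25$.

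We consider two classes. Soft labels belong to the set $\mathcal F$ of 1-Lipschitz functions $p:\mathcal S\to[0,1]$. These are exactly the restrictions of 1-Lipschitz functions $\mathcal X\to[0,1]$. Other Lipschitz constants are absorbed by rescaling $\rho$.

As in [1], the $m$ annotations $(X_j,Y_j)$ are independent, with $X_j\sim\mu$ and $Y_j\sim\mathrm{Bernoulli}(p(X_j))$. Define
$$R_m(\hat p,\mathcal S)=\sup_{p\in\mathcal F}\mathbb E\|\hat p-p\|^2,\qquad R_m^*(\mathcal S)=\inf_{\hat p}R_m(\hat p,\mathcal S).$$
The infimum is over all estimators, including those tailored to $\mathcal S$.

**Spreading Rules.** A spreading rule has the form
$$\hat p(x)=w_0(x)+\sum_{j=1}^m w_j(x)Y_j,\qquad w_j(x)\ge0,\qquad\sum_{j=1}^m w_j(x)\le1.$$
The coefficients may depend arbitrarily on $\mathcal S$ and $X_1,\dots,X_m$, but not on the $Y_j$. Let $R_m^{\rm sp}(\mathcal S)\ge R_m^*(\mathcal S)$ be the infimum of the risk over these rules.

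PLS is the spreading rule with weights proportional to $(I-\alpha S)^{-1}_{x,X_j}$ and summing to one, where $S$ is the normalized affinity matrix. It returns $1/2$ if all these entries vanish. We run it on an unweighted $\varepsilon$-graph, as in the analysis of [1].

**Supervised Rules.** A supervised rule is a Borel map $A:(\mathcal X\times\{0,1\})^m\times\mathcal X\to[0,1]$. It sees the annotated points and the query point, but not the rest of $\mathcal S$. Its form and running time are unrestricted.

**Value of Unlabeled Data.** We define
$$V_{\mathcal X}(m,n,d)=\inf_A\sup_{\mathcal S}\frac{R_m(A,\mathcal S)}{R^*_m(\mathcal S)},\qquad V^{\rm sp}_{\mathcal X}(m,n,d)=\inf_A\sup_{\mathcal S}\frac{R_m(A,\mathcal S)}{R^{\rm sp}_m(\mathcal S)}.$$
Here $A$ ranges over supervised rules, and $\mathcal S$ over datasets with at most $n$ points and doubling dimension at most $d$. Clearly $V^{\rm sp}_{\mathcal X}\le V_{\mathcal X}$.

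Throughout, $c$ and $C$ denote positive universal constants, $\asymp$ denotes equality up to such constants, and
$$\Lambda(t)=\frac{\log(16+t)}{\log\log(16+t)}.$$

## IV. Results

**General Feature Spaces.** Let $c_0$ be the space of null sequences with the supremum norm. It contains every finite metric space isometrically.

**Theorem 1.** *For every feature space and all $m,n,d\geq 1$,*
$$V_{\mathcal X}(m,n,d)\le C\min\{m,\ d^2,\ \log^2(2+n/m)\}.$$
*For $\mathcal X=c_0$, both $V_{\mathcal X}$ and $V^{\rm sp}_{\mathcal X}$ have exactly this order.*

**Euclidean Feature Spaces.**

**Theorem 2.** *If $\mathcal X$ is a Euclidean or separable Hilbert space of dimension at least $d$, then*
$$V^{\rm sp}_{\mathcal X}(m,n,d)\asymp\min\{m,\ d,\ \Lambda(n/m)\}.$$

One supervised rule, which knows neither $n$ nor $d$, attains both upper bounds. The lower bounds hold in a stronger form. Let $G$ be the minimum in the respective theorem, and suppose that it exceeds a universal constant. Then there is a family of datasets such that PLS has risk at most $C/G$ on each of them, while every supervised rule has risk at least $c$ on one of them.

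It follows that the value of unlabeled data diverges **if and only if** $m\to\infty$, $m/n\to0$ and $d\to\infty$. Whenever these three conditions hold, however slowly, there are families of Euclidean datasets on which PLS is uniformly consistent in mean square and no supervised rule is. In fixed dimension, or at a fixed relative budget, no use of the unlabeled data improves the rate.

**Annotation Budget.** A moderate gain in risk can correspond to many annotations. In this currency, Hilbert space and general metric spaces give the same answer for arbitrary estimators. Let $A^{\rm NN}$ be the nearest neighbor rule of Appendix B.

**Theorem 3.**

*(i) On every dataset of doubling dimension at most $d$, and for all $m'\ge(16d)^dm$,*
$$R_{m'}(A^{\rm NN},\mathcal S)\le C\,R^*_m(\mathcal S).$$

*(ii) Let $\mathcal X=\ell_2$ and let $d$ be sufficiently large. There is an $m$ such that, for every $m'\le d^{cd}m$ and every supervised rule $A$, some dataset of doubling dimension at most $d$ satisfies*
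$$R_{m'}(A,\mathcal S)\ge c\sqrt d\,R_m^*(\mathcal S).$$

**Uniform Accuracy.** The guarantee in [1] concerns the largest error over the dataset. Under this criterion the dependence on the dimension disappears.

**Theorem 4.** *Let $0<\varepsilon\le1/8$ and $0<\delta\le1/25$. There is a supervised rule with the following property on every dataset. If some estimator with $m$ annotations satisfies $P(\max_{\mathcal S}|\hat p-p|>\varepsilon)\le\delta$ for all $p\in\mathcal F$, then this rule, with $258m$ annotations, satisfies $P(\max_{\mathcal S}|\hat p-p|>21\varepsilon)\le\delta$ for all $p\in\mathcal F$.*

## V. Limitations

For arbitrary estimators in Euclidean space, we only show that $V_{\mathcal X}$ lies between the expressions of Theorems 2 and 1. Whether it grows like $d$ or like $d^2$ remains open.

The Lipschitz constant is assumed known, and the extremal datasets depend on the budget. Our constants are too large to predict the differences observed in [1]. With $\kappa$ classes and Lipschitz class probabilities, working class by class gives Theorems 1 and 2 up to a factor $\kappa$.

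The rule attaining the bounds in terms of $n/m$ is not computationally efficient. The bounds in terms of $d$ are also attained by $A^{\rm NN}$.

## VI. Conclusion

Under smoothness alone, unlabeled data reduce the RMSE by at most a factor of order $\min\{d,\log(2+n/m)\}$, and PLS achieves this reduction on suitable datasets once the budget is large enough. The proof also identifies the source of the gain. Up to constants, unlabeled data can only remove the error caused by the distance from a point to its nearest annotations.

# Appendix

## A. Overview and Conventions

Section B defines the supervised rules and Section C contains the proofs. We use the standard inequalities of Fano, Assouad, Pinsker and Bretagnolle–Huber [23, Ch. 2].

A set is *$s$-separated* if its pairwise distances exceed $s$. An *$s$-net* is a maximal $s$-separated subset. We use four elementary facts.

- An $s$-separated subset of a ball of radius $R\ge s$ in $\mathcal S$ has at most $(4R/s)^d$ points.
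- A Lipschitz function with values in a closed interval extends to any larger metric space, with the same constant and interval (McShane).
- A sum of $L$-Lipschitz functions with disjoint supports is $2L$-Lipschitz.
- $R_m^*\ge c/m$, by testing between the constant soft labels $\frac12\pm\frac1{4\sqrt m}$.

## B. Description of the Algorithms

**The rule $A^\circ$.** Given $X_1,\dots,X_m$, form the polytope
$$\mathcal P=\{v\in[0,1]^m:\ |v_i-v_j|\le\rho(X_i,X_j)\text{ for all }i,j\}.$$
For $v\in\mathcal P$, let $\mathbb E_v$ refer to independent $Y_j\sim\mathrm{Bernoulli}(v_j)$.

1. Among the finitely many maps $\Psi:\{0,1\}^m\to\{0,\frac1m,\dots,1\}^m$, choose the first that minimizes $\max_{v\in\mathcal P}\mathbb E_v|\Psi(Y)-v|^2$.
2. Let $\hat v$ be the Euclidean projection of $\Psi(Y)$ onto $\mathcal P$.
3. Return $\hat p(x)=\min\{1,\min_j(\hat v_j+\rho(x,X_j))\}$.

The output is 1-Lipschitz and interpolates $\hat v$. The rule is Borel because $\mathcal P$ depends continuously on the distances.

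**The rule $A^{\rm NN}$.** Let $D_k(x)$ be the $k$-th smallest of the distances $\rho(x,X_j)$. Choose $k$ minimizing $D_k(x)^2+1/k$ and average the $k$ nearest annotations. Ties are broken by index.

## C. Proofs

> **Idea / Motivation.** Steps 1–3 show that $A^\circ$ matches the best estimator that knows the dataset, up to a term $\Delta_m$ that measures the gaps between annotations. Steps 4–6 hide Lipschitz oscillations in these gaps, which limits how much of $\Delta_m$ any method can remove. Step 7 combines the two parts.
>
> Steps 8–11 construct datasets made of two separated sheets. Lipschitz functions are easy to learn on each sheet, but the annotated points do not reveal which sheet contains a query. Step 12 treats uniform accuracy, and Step 13 proves the two lemmas.

### Step 1 – Compare the dataset with the annotated sample

Let $\hat\mu$ be the empirical measure of $X_1,\dots,X_m$, with norm $\|\cdot\|_m$ and inner product $\langle\cdot,\cdot\rangle_m$. Put
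$$\Delta_m=\int\!\!\int_0^1 s\,\exp\!\Big(-\frac{m\,\mu(B(x,s))}{48}\Big)\,ds\,d\mu(x).$$

**Lemma 1.** *There is a function $\Xi\ge0$ of $X_1,\dots,X_m$ with $\mathbb E\,\Xi\le C\Delta_m$ such that every 2-Lipschitz $h:\mathcal S\to[-1,1]$ satisfies*
$$\|h\|^2\le16\|h\|_m^2+\Xi,\qquad\|h\|_m^2\le16\|h\|^2+\Xi.$$

### Step 2 – Bound the entropy by the minimax risk

Set $\varepsilon^2=256R_m^*$, so that $m\varepsilon^2\ge c$. Let $t\ge\varepsilon$ and $f\in\mathcal F$. Let $\mathcal E\subset\mathcal F$ be $t$-separated in $\|\cdot\|$ and within distance $2t$ of $f$. The functions
$$p_g=\tfrac12+\tfrac{\varepsilon}{4t}(g-f),\qquad g\in\mathcal E,$$
belong to $\mathcal F$ and are $\varepsilon/4$-separated. By Markov's inequality, an estimator of risk at most $2R_m^*$ identifies $g$ with error probability at most $2R_m^*/(\varepsilon/8)^2=1/2$.

The law of the sample under $p_g$ has KL divergence at most $4m\|p_g-\frac12\|^2\le m\varepsilon^2$ from its law under the constant $1/2$. Fano's inequality gives
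$$\log|\mathcal E|\le L:=2m\varepsilon^2+2\log2\le Cm\varepsilon^2.$$

Hence every ball of radius $2t$ in $\mathcal F$ is covered by $e^L$ balls of radius $t$. Fix a $2\varepsilon$-net $\mathcal N$ of $\mathcal F$. By iteration, a ball of radius $2^i\varepsilon$ contains at most $e^{iL}$ elements of $\mathcal N$. Thus, for every $f_0\in\mathcal N$,
$$\sum_{f\in\mathcal N}e^{-m\|f-f_0\|^2/512}\le1+\sum_{i\ge1}e^{iL-4^{i-1}m\varepsilon^2/512}\le e^{Cm\varepsilon^2}.\tag{1}$$

### Step 3 – Bound the risk of the supervised rule

**Proposition 1.** *On every dataset, $R_m(A^\circ,\mathcal S)\le C\,(R_m^*(\mathcal S)+\Delta_m)$.*

*Proof.* Condition on $X_1,\dots,X_m$. Every $v\in\mathcal P$ is the restriction of some $p\in\mathcal F$. We bound the minimum in the definition of $A^\circ$ by exhibiting a competitor. The competitor may depend on $\mathcal S$, although $A^\circ$ does not.

Let $\hat f$ be a least squares estimator over $\mathcal N$. Choose $f_0\in\mathcal N$ with $\|f_0-p\|\le2\varepsilon$, and put $\xi_j=Y_j-p(X_j)$. The least squares property gives
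$$\|\hat f-p\|_m^2\le\|f_0-p\|_m^2+2\langle\xi,\hat f-f_0\rangle_m.$$
Since $\|\hat f-f_0\|_m^2\le2\|\hat f-p\|_m^2+2\|f_0-p\|_m^2$, we obtain
$$\tfrac12\|\hat f-f_0\|_m^2\le4\|f_0-p\|_m^2+M,\qquad M=\max_{f\in\mathcal N}\Big(4\langle\xi,f-f_0\rangle_m-\tfrac12\|f-f_0\|_m^2\Big).$$
Hoeffding's lemma, Lemma 1 and (1) yield
$$\mathbb E\,e^{mM/8}\le\sum_{f\in\mathcal N}e^{-m\|f-f_0\|_m^2/32}\le e^{m\Xi/512+Cm\varepsilon^2}.$$
Therefore $\mathbb EM\le C(\varepsilon^2+\Xi)$. Lemma 1 also gives $\|f_0-p\|_m^2\le64\varepsilon^2+\Xi$. Hence $\mathbb E\|\hat f-p\|_m^2\le C(\varepsilon^2+\Xi)$, uniformly in $p$.

Rounding $\hat f$ to multiples of $1/m$ preserves this bound, because $m^{-2}\le C\varepsilon^2$. The bound therefore holds for $\Psi(Y)$, and for its projection onto the convex set $\mathcal P$. Finally, Lemma 1 gives $\|\hat p-p\|^2\le16\|\hat p-p\|_m^2+\Xi$. Taking expectations over the $X_j$ completes the proof. $\square$

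### Step 4 – Split the dataset by scale

For $N\ge1$, call $r:\mathcal S\to[0,1]$ *$(m,N)$-admissible* if it is 1-Lipschitz and
$$ms^2\mu(B(x,s))\le1\quad\text{and}\quad|B(x,s)|\le N\qquad\text{whenever }0\le s<r(x).$$

**Proposition 2.** *Let $\mathcal S$ have doubling dimension at most $d$.*

*(a) If $r$ is $(m,N)$-admissible, then $\|r\|^2\le C\min\{d^2,\log^2(2+N)\}\,R_m^*$.*

*(b) If in addition $\mathcal S$ lies in a Hilbert space, then $\|r\|^2\le C\min\{d,\Lambda(N)\}\,R_m^{\rm sp}$.*

*(c) If $r$ is $(m',N)$-admissible for some $m'\ge(16d)^dm$, then $\|r\|^2\le CR_m^*$.*

The proof occupies Steps 4–6. For $i\ge0$, let $t_i=2^{-i}$ and
$$T_i=\{t_i/2<r\le t_i\},\qquad U_i=\{t_i/4<r<2t_i\}.$$
The set $U_i$ contains all points within distance $t_i/4$ of $T_i$. Choose a residue class $\mathcal I$ modulo 3 with
$$\sum_{i\in\mathcal I}t_i^2\mu(T_i)\ge\|r\|^2/3,\tag{2}$$
and discard the indices with $T_i=\emptyset$. The sets $U_i$, $i\in\mathcal I$, are disjoint. By admissibility,
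$$\mu(B(y,t_i/4))\le\frac{16}{mt_i^2},\qquad|B(y,t_i/4)|\le N\qquad\text{for }y\in U_i,\tag{3}$$
with $m'$ in place of $m$ in case (c).

### Step 5 – Lower bounds for arbitrary estimators

We prove (a) and (c) together, with the following parameters.

- In case (a), set $\omega=t_i/4$ and $N_0=\min\{N,16^d\}$.
- In case (c), set $\omega=dt_i$ and $N_0=16^d$.

In both cases let $a_i=\omega/(8(1+\log N_0))$, which is at most $t_i/4$.

Take an $\omega/2$-net of $U_i$ in uniformly random order, and an independent radius $\varrho$ that is uniform on $[\omega/2,\omega]$. Assign each point of $U_i$ to the first net point within distance $\varrho$. This partitions $U_i$ into cells.

Every cell $P$ satisfies $\mu(P)\le16/(mt_i^2)$. In case (a) this is (3). In case (c), a $t_i/4$-net of $P$ has at most $(16d)^d$ points, and we apply (3) with $m'$ to each of them.

Fix $x\in T_i$. List the net points within distance $2\omega$ of $x$ as $z_1,z_2,\dots$, by increasing distance. There are at most $N_0$ of them, by the packing bound and, in case (a), because $2\omega<r(x)$.

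Let $z_j$ be the first net point in the random order with $\rho(x,z_j)\le\varrho+a_i$. If $\rho(x,z_j)\le\varrho-a_i$, then $B(x,a_i)$ lies in the cell of $z_j$. Otherwise $|\varrho-\rho(x,z_j)|\le a_i$, and $z_j$ precedes $z_1,\dots,z_{j-1}$. The second alternative has probability at most
$$\sum_{j\le N_0}\frac{4a_i}{\omega}\cdot\frac1j\le\frac12.$$
We can therefore fix a partition in which $B(x,a_i)$ lies in a single cell for at least half of the points $x\in T_i$.

For each cell $P\subset U_i$, let $\varphi_P(x)=\min\{a_i,\rho(x,\mathcal S\setminus P)\}$, where $\rho(x,\emptyset)=\infty$. These functions are 1-Lipschitz and have disjoint supports. Hence, for all signs $\sigma_P$,
$$p_\sigma=\tfrac12+\tfrac18\sum_P\sigma_P\varphi_P\in\mathcal F.$$
Changing one sign changes the law of the sample by a KL divergence of at most $5m\mu(P)(a_i/4)^2\le5/16$. Assouad's lemma gives
$$R_m^*\ge c\sum_P\|\varphi_P\|^2\ge\frac c2\sum_{i\in\mathcal I}a_i^2\mu(T_i).$$
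In case (a) we have $a_i\ge ct_i/\min\{d,\log(2+N)\}$, and in case (c) we have $a_i\ge ct_i$. Both claims now follow from (2).

### Step 6 – A stronger lower bound for spreading rules

Against nonnegative weights, it suffices that soft labels at distant points are weakly correlated. In Hilbert space this allows a larger amplitude than in Step 5.

**Lemma 2.** *Let $U$ be a finite subset of a Hilbert space. Suppose that, for all $x\in U$ and $s\in(0,1]$, every $s$-separated subset of $U$ within distance 1 of $x$ has at most $\min\{N,(4/s)^d\}$ points. Put $K^2=\min\{d,\Lambda(N)\}$. Then there is a random function $u$ on the Hilbert space, always $CK$-Lipschitz and $[-1,1]$-valued, such that $\mathbb Eu=0$ and, for $x,y\in U$,*
$$\mathbb E\,u(x)^2\ge0.49,\qquad\mathbb E\,u(x)u(y)\le0.03\quad\text{if }|x-y|>1.$$

By (3), the lemma applies to $U_i$ with $t_i/4$ as the unit of length. Take the resulting functions $u_i$ to be independent, and set
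$$\chi_i(x)=\Big(1-\frac{4\rho(x,T_i)}{t_i}\Big)_+,\qquad a_i=\frac{ct_i}{K},\qquad p=\frac12+\sum_{i\in\mathcal I}a_i\chi_iu_i.$$
The summands have disjoint supports. For small $c$, the random function $p$ belongs to $\mathcal F$ and takes values in $[1/4,3/4]$.

Fix a spreading rule and $x\in T_i$. Call an annotation *near* if $\rho(X_j,x)\le t_i/4$. By (3) and Markov's inequality, with probability at least $1/2$ there are at most $32/t_i^2$ near annotations. Condition on such locations.

If the near annotations have total weight at least $1/4$, then Cauchy–Schwarz shows that $\hat p(x)$ has variance at least $ct_i^2$, for every realization of $p$.

Otherwise, consider the bias $\mathcal B=p(x)-w_0(x)-\sum_jw_j(x)p(X_j)$. The weights do not depend on $p$, so averaging over $p$ gives
$$\mathbb E[\mathcal B\,u_i(x)]=a_i\Big(\mathbb Eu_i(x)^2-\sum_jw_j(x)\chi_i(X_j)\,\mathbb Eu_i(x)u_i(X_j)\Big)\ge a_i(0.49-0.25-0.03).$$
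Hence $\mathbb E\mathcal B^2\ge a_i^2/25$.

In either case the expected squared error at $x$ is at least $ct_i^2/K^2$. Integrating over $x$ and using (2) proves (b), and with it Proposition 2. $\square$

### Step 7 – Conclude the upper bounds

For integers $k\ge1$, let
$$\lambda_k(x)=\sup\{s\in[0,1]:m\mu(B(x,s))\le k\},\qquad\sup\emptyset=0.$$
Since $B(y,s)\subset B(x,s+\rho(x,y))$, this function is 1-Lipschitz. Thus $r_k=\min\{\lambda_k,k^{-1/2}\}$ is $(m,N_k)$-admissible with $N_k=\max\{1,kn/m\}$, and $\lambda_k^2\le kr_k^2$.

Splitting the integral in $\Delta_m$ according to $k-1<m\mu(B(x,s))\le k$ gives
$$\Delta_m\le\sum_{k\ge1}e^{-(k-1)/48}\,k\,\|r_k\|^2.$$
We have $\log(2+N_k)\le Ck\log(2+n/m)$ and $\Lambda(N_k)\le Ck\Lambda(n/m)$. Proposition 2 therefore yields
$$\Delta_m\le C\min\{d^2,\log^2(2+n/m)\}\,R_m^*,$$
and in Hilbert space also
$$\Delta_m\le C\min\{d,\Lambda(n/m)\}\,R_m^{\rm sp}.$$
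Combine these bounds with Proposition 1 and with $R_m(A^\circ,\mathcal S)\le1\le CmR_m^*$. This proves the upper bounds in Theorems 1 and 2.

For $A^{\rm NN}$, let $r(x)=\sup\{s\in[0,1]:ms^2\mu(B(x,s))\le1\}$. This function is $(m,|\mathcal S|)$-admissible. Given the locations, the mean squared error at $x$ is at most $\min\{1,\min_k(D_k(x)^2+1/k)\}$.

If $r=r(x)<1$, right-continuity gives $m\mu(B(x,r))\ge r^{-2}$. By Chebyshev's inequality, this ball contains at least $r^{-2}/2$ annotations, except with probability $4r^2$. The mean squared error at $x$ is thus at most $7r(x)^2$, which also holds if $r(x)=1$. So
$$R_m(A^{\rm NN},\mathcal S)\le7\|r\|^2.$$
Parts (a) and (b) of Proposition 2 give the bounds in terms of $d$ for this rule. Applying the inequality with budget $m'$, together with part (c), proves Theorem 3(i).

### Step 8 – Datasets with two sheets

A one-point dataset shows that $V^{\rm sp}_{\mathcal X}\ge c$. For the lower bounds in Theorems 1 and 2, we may therefore assume that the respective minimum $G$ is large.

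Each construction starts from a finite base $\mathcal Z$ and a random injection $\iota:\mathcal Z\times\{\pm1\}\to\mathcal X$. The two *sheets* $\iota(\mathcal Z,\pm1)$ will be at distance at least $\eta$ from each other, where $\eta\le1$. The dataset consists of $q$ independent copies, translated by $10e_0,20e_0,\dots$ along an additional coordinate. The soft label equal to $\frac12+\frac{b\eta}2$ on sheets of sign $b$ belongs to $\mathcal F$.

**Supervised risk.** Let $X_0\sim\mu$ be an independent query, and write $z_j,b_j$ for the base point and sign of $X_j$. Call the construction *hiding* if no guess based on $X_0$ and $(X_j,b_j)_{j\ge1}$ equals $b_0$ with probability above $3/4$. This probability includes the randomness of the dataset.

The annotations can be simulated from the signs, so thresholding a supervised rule at $1/2$ gives such a guess. A wrong guess costs squared error at least $\eta^2/4$. Hence, for a hiding construction, every supervised rule $A$ satisfies
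$$R_m(A,\mathcal S)\ge\eta^2/16\quad\text{for some realization }\mathcal S.\tag{4}$$

**Sign criterion.** Suppose that $\iota(z,b)=(\pi(z),\,b\,\sigma\odot\psi(z))$. Here $\pi$ and $\psi$ are deterministic, $\sigma$ is a vector of independent uniform signs, and $\odot$ is the coordinatewise product.

Let $E$ be the event that the support of $\psi(z_0)$ is disjoint from that of $\psi(z_j)$ for every annotation in the copy of the query. On $E$, negate $b_0$ together with the entries of $\sigma$ on the support of $\psi(z_0)$. This preserves both the law and the observations. So the construction is hiding whenever $P(E)\ge1/2$.

**Risk of PLS.** Let $1\le\ell\le m$ and $q=\lceil m/\ell\rceil$. Then $q\le\min\{m,2m/\ell\}$, and each copy receives at most $\ell$ annotations on average. Suppose that some $\varepsilon$-graph is regular and has the sheets as its components. Suppose also that every $p\in\mathcal F$ has variance at most $C/\ell$ on each sheet.

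As $\alpha\to1$, the matrix $(1-\alpha)(I-\alpha S)^{-1}$ tends to the projection onto functions that are constant on sheets. So PLS tends to the mean of the annotations on the sheet of $x$.

If this sheet has mean soft label $\bar p$ and receives $\nu\ge0$ annotations, the limit has mean squared error at most $(p(x)-\bar p)^2+1/(2(\nu+1))$ at $x$. Since $\nu\sim\mathrm{Bin}(m,1/(2q))$, we have $\mathbb E(\nu+1)^{-1}\le2q/m\le4/\ell$. There are only finitely many possible samples, so for $\alpha$ close enough to 1,
$$R_m({\rm PLS},\mathcal S)\le C/\ell.\tag{5}$$

### Step 9 – Lower bound in Theorem 1

Let $h=\lfloor c\sqrt G\rfloor$ and $\ell=h^2$. For every sufficiently large even number of vertices, there is a connected 3-regular graph on which
$$\operatorname{Var}f\le C\max_{z\sim z'}|f(z)-f(z')|^2$$
for all $f$ [18], [24]. Let $\mathcal Z$ be such a graph with $64^h$ vertices, and define
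$$\iota(z,b)=b\sum_{y\in\mathcal Z}\sigma_y\Big(1-\frac{\operatorname{dist}(y,z)}h\Big)_+e_y\in c_0.$$

Distances within a sheet equal $\min\{1,\operatorname{dist}(z,z')/h\}$, and distances between sheets are at least $\eta=1$. The $\varepsilon$-graph with $\varepsilon=1.5/h$ thus consists of one copy of $\mathcal Z$ per sheet. Every $p\in\mathcal F$ has variance at most $C/h^2$ on a sheet, so (5) holds.

A graph ball of radius $2h$ has at most $3\cdot4^h$ vertices. Hence $P(E^c)\le3h^24^h/64^h\le1/2$, and (4) holds by the sign criterion.

The dataset has at most $2\cdot64^hm$ points. A ball of radius at most 20 meets at most five copies. A larger ball is a union of consecutive copies and is covered by three balls of half the radius. So the doubling dimension is at most $6h+4$.

For small $c$, we have $\ell\le m$, $\ 2\cdot64^hm\le n$ and $6h+4\le d$. Dividing (4) by (5) gives $V^{\rm sp}_{c_0}\ge cG$, which completes the proof of Theorem 1. $\square$

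### Step 10 – Lower bound in Theorem 2

Let $\ell=k=\lfloor cG\rfloor$. The base is the discrete torus
$$\mathcal Z=\big\{k^{-1/2}(e^{i\theta_1},\dots,e^{i\theta_k}):\ \theta_j\in\tfrac{2\pi}k\mathbb Z\big\},$$
a set of $k^k$ unit vectors in $\mathbb R^{2k}$.

**Lipschitz functions on the base.** Extend a 2-Lipschitz function $f$ on $\mathcal Z$ to the continuous torus. As a function of $\theta$ it is $2/\sqrt k$-Lipschitz, so its Fourier coefficients satisfy $\sum_{\zeta\in\mathbb Z^k}|\zeta|^2|\hat f(\zeta)|^2\le4/k$.

Averaging over the grid cells is a contraction into $L^2(\mathcal Z)$. It maps each character to a multiple of its restriction, and it changes the values of $f$ by at most $2\pi/k$. Hence, for $R\ge1$,
$$\operatorname{dist}_{L^2(\mathcal Z)}\big(f,\ \operatorname{span}\{e^{i\langle\zeta,\theta\rangle}:|\zeta|<R\}\big)\le\frac{2\pi}k+\frac2{R\sqrt k}.\tag{6}$$
For $R=1$, this gives $\operatorname{Var}f\le C/k$.

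**The embedding.** Let $D=C_0k$, where $C_0\ge2$ is a large universal integer. Put $F(z)=\mathbf Gz^{\otimes4}$, where $\mathbf G$ is a $D\times(2k)^4$ matrix with independent $N(0,1/D)$ entries. We claim that, with probability $1-o(1)$ as $k\to\infty$,
$$F\text{ is 48-Lipschitz and }|F|\ge\tfrac12\text{ on the unit sphere.}\tag{7}$$

Indeed, at unit vectors the 5-linear form $\langle y,\mathbf G(z_1\otimes\dots\otimes z_4)\rangle$ has law $N(0,1/D)$. Its norm is at most twice its maximum over a product of $1/10$-nets, which has at most $21^{5D}$ elements. So the norm is at most 12, except with probability $2\cdot21^{5D}e^{-18D}=o(1)$. This gives the Lipschitz bound.

Next, $P(|F(z)|<3/4)\le e^{-cD}$ for each unit vector $z$. For large $C_0$, a union bound over a $1/200$-net, of size at most $401^{2k}$, together with the Lipschitz bound completes the proof of (7).

Condition $\mathbf G$ on (7) and set
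$$\iota(z,b)=\big(z,\ bF(z)/100\big).$$
Distances within a sheet lie between $|z-z'|$ and $1.11|z-z'|$. Distances between sheets are at least
$$\max\{|z-z'|,\ 0.01-0.48|z-z'|\}\ge\eta:=1/200.$$

Grid neighbors in $\mathcal Z$ are at distance $a=2k^{-1/2}\sin(\pi/k)$, and all other pairs are at distance at least $\sqrt2a$. For large $k$, the $\varepsilon$-graph with $\varepsilon=1.2a$ therefore consists of one torus grid per sheet. Together with (6), this gives (5).

**The construction is hiding.** Only the copy containing the query is relevant. Removing the conditioning on (7) for this copy changes probabilities by $o(1)$. We may reveal the base points $z_0,\dots,z_\nu$ of the query and of the $\nu$ annotations in this copy. With probability at least $0.95$, we have $\nu\le20k$.

Given the base points, the $D$ coordinates of $(F(z_0),\dots,F(z_\nu))$ are independent centered Gaussian vectors with covariance $\Sigma/D$, where $\Sigma_{ij}=\langle z_i,z_j\rangle^4$. For $i\ne j$, the inner product $\langle z_i,z_j\rangle$ is a mean of $k$ independent, centered, bounded variables. Hence $\mathbb E\Sigma_{ij}^2\le Ck^{-4}$.

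By Markov's inequality, $\|\Sigma-I\|_{\rm F}^2\le k^{-3/2}$ with probability at least $0.95-o(1)$. In that case, the KL divergence from the law with $\Sigma=I$ is
$$-\tfrac D2\log\det\Sigma\le\tfrac D2\|\Sigma-I\|_{\rm F}^2=o(1).$$
When $\Sigma=I$, the observation $(b_0F(z_0),F(z_1),\dots,F(z_\nu))$ is independent of $b_0$. By Pinsker's inequality, every guess succeeds with probability at most $0.55+o(1)$. So (4) holds.

The dataset lies in $\mathbb R^{2k+D+1}$ and has at most $2k^km$ points. For small $c$, its ambient and doubling dimensions are at most $d$, and $\ell\le m$. Also $k\log k\le\frac12\log(16+n/m)$, which gives $2k^km\le n$ because $n/m$ is large. Dividing (4) by (5) completes the proof of Theorem 2. $\square$

### Step 11 – Lower bound in Theorem 3

Use the same base with $k=\lfloor cd\rfloor$ and a single copy. Let $J=\lfloor k^{1/4}\rfloor$. For $y\in\mathbb Z/J\mathbb Z$, define on the circle
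$$\gamma_y(\theta)=\cos\Big(\tfrac J4\min\big\{|\theta-2\pi y/J|,\ 2\pi/J\big\}\Big),$$
where $|\cdot|$ is the circular distance. Then $\gamma=(\gamma_y)_y$ is a curve of nonnegative unit vectors with speed $J/4$.

Put $\psi(z)=\gamma(\theta_1)\otimes\dots\otimes\gamma(\theta_k)$. Its partial derivatives in $\theta$ are orthogonal and have norm $J/4$. Since $|\theta-\theta'|\le\frac\pi2\sqrt k\,|z-z'|$, the map $\psi$ is $k^{3/4}$-Lipschitz in $z$. With $\eta=k^{-3/4}$, set
$$\iota(z,b)=\big(z,\ b\eta\,\sigma\odot\psi(z)\big).$$

Since $\psi\ge0$, the sheets are at distance at least $\eta$. Distances within a sheet lie between $|z-z'|$ and $\sqrt2|z-z'|$. By a volume comparison in $\mathbb R^{2k}$, an $s$-separated subset of a ball of radius $2s$ has at most $2\cdot7^{2k}$ points. For small $c$, the doubling dimension is thus at most $d$.

The number of $\zeta\in\mathbb Z^k$ with $|\zeta|<\sqrt k$ is at most $e^k(\sum_{j\in\mathbb Z}e^{-j^2})^k\le5^k$. Applying (6) on both sheets, every $p\in\mathcal F$ is within $9/k$ of a fixed real subspace of dimension at most $2\cdot5^k$.

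For an orthonormal basis $(f_i)$ of this subspace, estimate each coefficient by $\frac1m\sum_jY_jf_i(X_j)$. These estimates are unbiased and have variance at most $1/m$. With $m=6^k$, we obtain
$$R_m^*(\mathcal S)\le81k^{-2}+2(5/6)^k\le Ck^{-2}.$$

The supports of $\psi(z)$ and $\psi(z')$ meet only if all $k$ angles differ by less than $4\pi/J$. For independent base points, this has probability at most $(5/J)^k$. By the sign criterion, the construction is hiding for every budget $m'\le\frac12(J/5)^k$.

By (4), every supervised rule with such a budget has risk at least $k^{-3/2}/16\ge c\sqrt d\,R_m^*(\mathcal S)$ on some realization. Finally, $\frac12(J/30)^k\ge d^{cd}$ for large $d$ and a suitable $c$. This proves Theorem 3(ii). $\square$

### Step 12 – Uniform accuracy

Take a $4\varepsilon$-net of $\mathcal S$. For a net point $z$, let $\mu_z$ be the mass of $B(z,2\varepsilon)$ and $\nu_z$ the number of annotations in it. The functions
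$$\tfrac12+\sum_z\sigma_z\big(2\varepsilon-\rho(\cdot,z)\big)_+$$
belong to $\mathcal F$, and an $\varepsilon$-accurate estimate recovers all signs $\sigma_z$.

Draw the signs uniformly. Given the locations, the testing problems for different $z$ are independent, with KL divergences at most $86\varepsilon^2\nu_z$. The Bretagnolle–Huber inequality gives
$$1-\delta\le\mathbb E\prod_z\big(1-\tfrac14e^{-86\varepsilon^2\nu_z}\big)\le\prod_z\big(1-\tfrac14e^{-86\varepsilon^2m\mu_z}\big).$$
The second step uses Jensen's inequality and the fact that $\mathbb E\prod_zg_z(\nu_z)\le\prod_z\mathbb Eg_z(\nu_z)$ for multinomial counts and nonnegative increasing $g_z$ [25]. It follows that $\sum_ze^{-86\varepsilon^2m\mu_z}\le5\delta$.

The supervised rule greedily selects an $8\varepsilon$-net of the annotated points as centers. At each center it averages the annotations within distance $6\varepsilon$. At a query it returns the average of the nearest center.

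Each center lies within $4\varepsilon$ of some $z$, and distinct centers have distinct $z$. The corresponding average includes at least $\nu_z$ annotations. By Hoeffding's inequality, except with conditional probability $2\sum_ze^{-2\varepsilon^2\nu_z}$, all $\nu_z$ are positive and all averages are within $\varepsilon$ of their conditional means. This bound is trivial if some $\nu_z=0$.

On this event, every query is within $14\varepsilon$ of a center, so its error is at most $14\varepsilon+6\varepsilon+\varepsilon$. With $258m$ annotations, the failure probability is at most
$$2\sum_ze^{-258\varepsilon^2m\mu_z}\le2(5\delta)^3\le\delta.$$
This proves Theorem 4. $\square$

### Step 13 – Proving the lemmas

**Proof of Lemma 1.** Fix $s>0$. Go through $\mathcal S$ in decreasing order of $\mu(B(x,s))$, and declare a point a center if it is more than $2s$ away from all earlier centers. Let $P_z$ be the set of points whose first center within distance $2s$ is $z$, and put $Q_z=P_z\cup B(z,s)$. Then:

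- The sets $P_z$ partition $\mathcal S$, and each $Q_z$ has diameter at most $4s$.
- Every point lies in at most two of the sets $Q_z$.
- $\mu(Q_z)\ge\mu(B(x,s))$ for all $x\in P_z$.

Call $z$ *bad* if $\hat\mu(Q_z)/\mu(Q_z)\notin[\frac12,2]$. Let $E_s$ be the union of the $P_z$ over bad $z$.

A center is bad with probability at most $2e^{-m\mu(Q_z)/48}$, even conditionally on $X_1$. This is trivial if $m\mu(Q_z)<4$. Otherwise, resampling $X_1$ changes the count in $Q_z$ by at most one. Badness then forces a binomial variable to deviate from its mean by at least a quarter of that mean, and Chernoff's bound applies. Since $\mathbb E\hat\mu(E_s)=P(X_1\in E_s)$, we obtain
$$\mathbb E(\mu+\hat\mu)(E_s)\le4\int e^{-m\mu(B(x,s))/48}\,d\mu(x).$$

If $|h|>16s$ at some point of $P_z$, then $|h|>8s$ on all of $Q_z$. Summing over such centers that are not bad gives
$$\mu(|h|>16s)\le4\hat\mu(|h|>8s)+\mu(E_s).$$
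The same holds with $\mu$ and $\hat\mu$ exchanged. Integrating against $512s\,ds$ on $[0,1]$ proves the lemma with
$$\Xi=512\int_0^1s\,(\mu+\hat\mu)(E_s)\,ds.\qquad\square$$

**Proof of Lemma 2.** We replace a Gaussian linear function by an average of its local soft maxima over several scales. This keeps its randomness and reduces its slope.

Let $g$ be a standard Gaussian vector in the span of $U$. Put $J=\lceil\log_3(3K)\rceil$ and $s_j=10^{-3}3^{-j}$ for $0\le j\le J$, so that $1/s_J\le CK$. Let $W$ be an $s_J$-net of $U$. For $x\in U$, let $n_j(x)\ge1$ count the points of $W$ within distance $s_j$ of $x$. Then
$$\log n_0(x)\le\min\{\log N,\ d\log(4/s_J)\}\le CJK^2.\tag{8}$$
If $K^2=d$, the last step follows from $\log(4/s_J)\le CJ$. If $K^2=\Lambda(N)$, it follows from $J\ge c\log\log(16+N)$.

For $x\in U$, $1\le j\le J$ and $s\ge s_J$, define
$$H_j(x,s)=\frac{s_j}K\log\sum_{y\in W,\ |y-x|\le s}\exp\Big(\frac K{s_j}\langle g,y\rangle\Big),$$
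$$\Phi(x)=\frac1J\sum_{j=1}^J\frac1{s_j}\int_{s_j}^{2s_j}H_j(x,s)\,ds,\qquad\Gamma(x)=\frac1J\sum_{j=1}^J\frac{H_j(x,3s_j)-H_j(x,s_j)}{s_j}\ge0.$$

*Slope.* Let $\tau=|x-x'|\le s_J$. The function $H_j$ is nondecreasing in $s$, and $H_j(x',s)\le H_j(x,s+\tau)$. Therefore
$$\int_{s_j}^{2s_j}\big(H_j(x',s)-H_j(x,s)\big)ds\le\int_{2s_j}^{2s_j+\tau}H_j(x,s)\,ds-\int_{s_j}^{s_j+\tau}H_j(x,s)\,ds.$$
The right side is at most $\tau(H_j(x,3s_j)-H_j(x,s_j))$. Hence
$$\Phi(x')-\Phi(x)\le\tau\,\Gamma(x).\tag{9}$$

Subtracting the centered variable $\langle g,x\rangle$ and applying Jensen's inequality gives
$$\mathbb EH_j(x,3s_j)\le\frac{s_j}K\Big(\log n_{j-1}(x)+\frac92K^2\Big).$$
The inequality of arithmetic and geometric means gives $\mathbb EH_j(x,s_j)\ge\frac{s_j}K\log n_j(x)$. The logarithms telescope in the sum over $j$, so (8) yields
$$\mathbb E\Gamma(x)\le\frac{\log n_0(x)}{JK}+\frac92K\le C_1K$$
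for a universal constant $C_1$.

*Correlation.* The gradient of $\Phi(x)-\langle g,x\rangle$ with respect to $g$ is a convex combination of vectors $y-x$ of length at most $2s_1<10^{-3}$. By the Gaussian Poincaré inequality, this variable has standard deviation at most $10^{-3}$.

Let $v(x)=\cos(3\Phi(x)+\vartheta)$, where $\vartheta$ is an independent uniform angle. Then $\mathbb Ev(x)^2=1/2$, and for $|x-y|>1$,
$$\mathbb Ev(x)v(y)=\tfrac12\,\mathbb E\cos\big(3\Phi(x)-3\Phi(y)\big)\le\tfrac12\big(e^{-9/2}+0.006\big)<0.01.$$

*Removing steep points.* Let $\Omega=\{x\in U:\Gamma(x)\le200C_1K\}$. Each $x\in U$ lies outside $\Omega$ with probability at most $1/200$. On $\Omega$, the function $v$ is $CK$-Lipschitz. For distances up to $s_J$ this follows from (9), and for larger distances from $|v|\le1$.

Extend $v|_\Omega$ by McShane's formula and clip it to $[-1,1]$, taking the zero function if $\Omega$ is empty. Multiply by an independent uniform sign and call the result $u$. Then $\mathbb Eu=0$ and $\mathbb Eu(x)^2\ge\frac12-\frac1{200}$. For $|x-y|>1$, we have $\mathbb Eu(x)u(y)\le0.01+2\cdot\frac2{200}=0.03$. $\square$
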